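# A Minimum Principle for Last-Iterate Bounds and Learning-Rate Cooldown

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp et al. (2025) proved that a linear cooldown removes the logarithmic factor from the last-iterate bound for SGD on non-smooth convex problems. We give a short, self-contained proof of their theorem and of the general bound of Defazio et al. (2023) on which it rests. We subtract an explicit allowance from the expected loss at each step. The result must be minimal at the final step, since otherwise a squared distance would have negative expectation. This gives one term per step, and for the cooldown schedule these terms can be summed by hand. The assumptions, base learning-rate and constants are those of the original statements.

## 1 Introduction

Large models are often trained with a learning rate that stays constant for most of the run and then falls linearly to zero. Schaipp et al. (2025) found that the loss curves of this `wsd` (*warmup-stable-decay*) schedule resemble a last-iterate bound from convex optimization. Their main theorem evaluates the bound for `wsd`. If the cooldown takes a fixed fraction of the $T$ steps, the rate is $1/\sqrt T$, without a logarithm.

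Their proof has three layers. The first is a regret inequality against the reference point and against every past iterate. The second is an identity for weighted suffix averages, which combines these inequalities into a double sum. The third is the evaluation of that double sum, partly by computer algebra.

**Summary and contributions.** We replace the first two layers by a choice of one comparator and the expansion of one square (Theorem 3.1). No averaging identity or auxiliary sequence of points is needed. The bound comes out as a single sum, so the third layer needs no summation formula beyond $1+\dots+j=j(j+1)/2$.

We obtain the full non-asymptotic form of the `wsd` theorem (Theorem 3.3). This includes the endpoint of pure linear decay, which belongs to the original statement but is not covered by the original calculation (Remark B.1). The proofs rely on no cited result.

**Setup.** The objective is $f(x)=\mathbb E_s[f(x,s)]$, assumed finite on $\mathbb R^d$. From a fixed point $x_1$, and with independent copies $s_1,s_2,\dots$ of $s$, SGD computes
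$$x_{t+1}=x_t-\gamma\eta_t g_t,\qquad g_t\in\partial f(x_t,s_t). \tag{1}$$
The *base learning-rate* $\gamma$ and the *schedule* $(\eta_t)$ are deterministic.

**The `wsd` schedule.** For a horizon $T$ and a cooldown that starts at step $T_0$, the schedule without warmup is
$$\eta_t=\min\Big\{1,\ \frac{T+1-t}{T+1-T_0}\Big\},\qquad 1\le t\le T. \tag{2}$$

**Notation.** Norms are Euclidean. We write $S_t:=\eta_t+\dots+\eta_T$ for the tail sums of the schedule and $H_j:=\sum_{i=1}^j 1/i$ for the harmonic numbers. Empty sums are zero.

## 2 Related Work

**Last-iterate convergence.** Using past iterates as comparators goes back to Zhang (2004) and Shamir and Zhang (2013). Orabona (2020) and Defazio et al. (2023, Thm. 10) combine the resulting inequalities through suffix averages, and Schaipp et al. (2025) follow this route. It is the closest to ours: the inequality we get by expanding a square is their regret inequality. The difference is that we use it at a single index, so there are no multipliers to construct. Our way of selecting the index is the familiar barrier argument for discrete maximum principles. Jain et al. (2021) use a related device, choosing the best iterate in each phase of a specially designed schedule.

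**Moving comparators and envelopes.** Zamani and Glineur (2023) track the distance to a moving convex combination of the iterates and the solution. They choose weights that cancel all losses but the last, and obtain exact deterministic rates. Liu and Zhou (2024) extend this to stochastic methods and obtain single-sum bounds with other constants. For smooth and composite problems, Grimmer and Shen (2026) and Condat and Richtárik (2026) find exact worst cases. The former use an auxiliary sequence, and the latter a Moreau-envelope potential. Their settings do not include the subgradient steps (1) on non-smooth losses.

**Bounds for cooldown.** Bu et al. (2026) derive the asymptotic form of the bound of Defazio et al. for several schedules, including `wsd`. They also use an integral analogue of the single sum below. Ma and Chen (2026) prove a logarithm-free rate on bounded domains for an inverse-square-root schedule with linear cooldown.

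## 3 Convergence Results

We work under the assumptions of Schaipp et al. (2025).

- **(A1)** Every $f(\cdot,s)$ is convex, so $f(y,s)\ge f(x,s)+\langle g,y-x\rangle$ for all $x,y$ and all $g\in\partial f(x,s)$.
- **(A2)** The iterates follow (1) with $\gamma>0$ and $\eta_1,\dots,\eta_T>0$.

Fix any $x_\star\in\mathbb R^d$, not necessarily a minimizer, and put $D:=\|x_1-x_\star\|$.

**Theorem 3.1** (cf. Defazio et al., 2023, Thm. 10; Schaipp et al., 2025, Thm. 3.1). *Under (A1) and (A2), for every $T\ge1$,*
$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{D^2}{2\gamma S_1}+\frac\gamma2\Big(\sum_{t=1}^{T-1}\frac{\eta_t^2\,\mathbb E\|g_t\|^2}{S_{t+1}}+\eta_T\,\mathbb E\|g_T\|^2\Big). \tag{3}$$

The proof, in Appendix A, treats $x_\star$ as iterate number zero. Each move is granted an allowance proportional to its expected squared length, divided by the sum of the later step sizes. The expected loss minus the accumulated allowance is then shown to be minimal at time $T$.

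The cited theorems write the right-hand side of (3) as a double sum, but it is the same number. Indeed, for any $a_1,\dots,a_T$,
$$\frac1{S_1}\sum_{t=1}^T a_t+\sum_{k=1}^{T-1}\frac{\eta_k}{S_{k+1}S_k}\sum_{t=k}^T a_t=\sum_{t=1}^{T-1}\frac{a_t}{S_{t+1}}+\frac{a_T}{S_T}, \tag{4}$$
because $\frac{\eta_k}{S_{k+1}S_k}=\frac1{S_{k+1}}-\frac1{S_k}$ makes the coefficient of each $a_t$ telescope. Taking $a_t=\eta_t^2\,\mathbb E\|g_t\|^2$ gives their form. We use (4) only to match our statements with theirs.

Tuning $\gamma$ requires one more assumption.

- **(A3)** There are constants $G_t>0$, independent of $\gamma$, with $\mathbb E\|g_t\|^2\le G_t^2$ for $t\le T$.

Define
$$\mathcal T_1:=\frac{D^2}{2S_1},\qquad \mathcal T_2:=\sum_{t=1}^{T-1}\frac{\eta_t^2G_t^2}{2S_{t+1}}+\frac{\eta_TG_T^2}{2},\qquad \gamma^\star:=\sqrt{\mathcal T_1/\mathcal T_2}.$$
By (4), these equal the quantities of the same name in Schaipp et al. (2025). From now on $D>0$, since otherwise $\gamma^\star=0$ and the iterates stay at $x_\star$. Substituting (A3) into (3) gives the following.

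**Corollary 3.2.** *Under (A1)–(A3), $\mathbb E[f(x_T)-f(x_\star)]\le\mathcal T_1/\gamma+\gamma\mathcal T_2$. For $\gamma=\gamma^\star$ this bound equals $2\sqrt{\mathcal T_1\mathcal T_2}$.*

### 3.1 Bound for the `wsd` Schedule

In this subsection, $G_t=G$ for all $t$.

**Constant schedule.** With $\eta_t=1$ we have $S_{t+1}=T-t$, so $\mathcal T_2=\frac{G^2}{2}(H_{T-1}+1)$. The step taken $j$ iterations before the end costs $G^2/(2j)$, and these costs add up to a logarithm.

**The `wsd` schedule.** Inside a cooldown of length $m$, the same step costs $G^2(1+1/j)/m$. The whole cooldown therefore costs about $G^2$, whatever its length. This leads to the main theorem.

**Theorem 3.3** (Schaipp et al., 2025, Thm. 3.4, in its full form Thm. G.1). *Assume (A1)–(A3) with $G_t=G$. Use the schedule (2) with $1\le T_0<T$, and let $\gamma=\gamma^\star$. Then*
$$\mathbb E[f(x_T)-f(x_\star)]\le DG\sqrt{\frac{4\Lambda}{T+T_0}},\qquad \Lambda:=\Lambda_1+\Lambda_2-\Lambda_3+R,$$
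*where*
$$\Lambda_1:=\frac23+\frac{T+2T_0}{3(T+T_0)},\qquad \Lambda_2:=H_{T+T_0-2}-H_{T-T_0+1},$$
$$\Lambda_3:=\frac{(T-T_0)(T_0-1)}{3(T-T_0+2)(T+T_0)},\qquad R:=\frac1{(T-T_0)^2}+\frac{H_{T-T_0-1}}{T-T_0+1}.$$

The proof is in Appendix B. If $T_0=\beta T$ with $\beta\in(0,1)$ fixed, then $\Lambda_1\le\frac43$, $\Lambda_2\le\ln\frac{1+\beta}{1-\beta}$, $\Lambda_3\ge0$, and $R\to0$ as $T\to\infty$. The rate is thus $O(DG/\sqrt T)$.

> **Takeaway:** A step costs its squared size divided by the sum of the later step sizes. During a linear cooldown both quantities are quadratic in the remaining time, so their ratio is nearly constant.

## 4 Limitations

The bounds proved here are known, and our contribution is the proof. Their constants are not optimal. For linear decay, the leading constant is twice the optimal one, which Zamani and Glineur (2023) and Defazio et al. (2023, Cor. 2) reach by other arguments. Like the original statements, ours hold in expectation, for convex losses and deterministic schedules.

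## 5 Conclusion

The last-iterate bound for general schedules follows from a comparison with one well-chosen point. This argument produces the bound as a sum of per-step costs, from which the effect of cooldown can be read off directly.

# Appendix

Appendix A proves the bound for general schedules, and Appendix B specializes it to `wsd`.

## A Proof of the General Bound

We may assume $\mathbb E\|g_t\|^2<\infty$ for all $t\le T$, since otherwise (3) is vacuous. The iterates are then square integrable. Set $x_0:=x_\star$. As $s_t$ is independent of $x_1,\dots,x_t$, (A1) gives
$$f(x_t)-f(x_k)\le\mathbb E\big[\langle g_t,x_t-x_k\rangle\mid x_1,\dots,x_t\big],\qquad 0\le k<t\le T. \tag{5}$$
Each $f(x_t)$ is integrable, by (5) with $k=0$ and because the convex function $f$ has an affine minorant.

**Proof of Theorem 3.1.** Let $d_t:=\mathbb E\|x_{t+1}-x_t\|^2$, so that $d_0=D^2$ and $d_t=\gamma^2\eta_t^2\,\mathbb E\|g_t\|^2$ for $t\ge1$. Merge the last two of these by setting $c_t:=d_t$ for $t<T-1$ and $c_{T-1}:=d_{T-1}+d_T$. Define
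$$p_t:=2\gamma\,\mathbb E f(x_t)-\sum_{i=0}^{t-1}\frac{c_i}{S_{i+1}},\qquad 0\le t\le T.$$
Inequality (3) says exactly that $p_T\le p_0$. Let $k$ be the last index at which $p$ is minimal. It suffices to show that $k=T$.

Suppose $k<T$. Every $t\in\{k+1,\dots,T\}$ then satisfies $p_t>p_k$, so by (5),
$$2\gamma\,\mathbb E\langle g_t,x_t-x_k\rangle\ \ge\ 2\gamma\,\mathbb E[f(x_t)-f(x_k)]\ >\ \sum_{i=k}^{t-1}\frac{c_i}{S_{i+1}}.$$
Expanding the square of $x_{T+1}-x_k=\sum_{t=k}^T(x_{t+1}-x_t)$ now gives
$$\begin{aligned}
\mathbb E\|x_{T+1}-x_k\|^2&=\sum_{t=k}^T d_t-2\gamma\sum_{t=k+1}^T\eta_t\,\mathbb E\langle g_t,x_t-x_k\rangle\\
&<\sum_{i=k}^{T-1}c_i-\sum_{i=k}^{T-1}\frac{c_i}{S_{i+1}}\sum_{t=i+1}^T\eta_t\ =\ 0,
\end{aligned}$$
which is impossible. ∎

## B Analysis of the `wsd` Schedule

**Proof of Theorem 3.3.** Put $m:=T+1-T_0\ge2$ and $n:=T+T_0$.

*The costs.* Before the cooldown, for $0\le t<T_0$, we have
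$$2S_{t+1}=2(T_0-1-t)+(m+1)=n-2t.$$
During the cooldown, for $t=T-j$ with $1\le j\le m-1$, we have
$$\eta_t=\frac{j+1}{m},\qquad 2S_{t+1}=\frac{j(j+1)}{m},\qquad\frac{\eta_t^2}{2S_{t+1}}=\frac1m\Big(1+\frac1j\Big).$$
Finally, $\eta_T=1/m$. Hence $\mathcal T_1=D^2/n$ and $\mathcal T_2=G^2\tau$, where
$$\tau=1+\frac{H_{m-1}}m-\frac1{2m}+L,\qquad L:=\sum_{t=1}^{T_0-1}\frac1{n-2t}.$$
To compare $\tau$ with $\Lambda$, note that
$$\Lambda_1=1+\frac{T_0}{3n},\qquad\Lambda_3\le\frac{T_0-1}{3n},\qquad R=\frac1{(m-1)^2}+\frac{H_{m-2}}m\ge\frac{H_{m-1}}m.$$
Therefore
$$\Lambda-\tau\ \ge\ \frac1{3n}+\frac1{2m}+\Lambda_2-L. \tag{6}$$

*The case $T_0\ge2$.* The denominators in $L$ are distinct integers in $[m+1,n-2]$, so $L\le H_{n-2}-H_m=\Lambda_2$. By (6) we have $\tau\le\Lambda$. Corollary 3.2 bounds the suboptimality by $DG\sqrt{4\tau/n}$, which proves the claim.

*The case $T_0=1$.* Here $m=T$, $L=0$ and $\Lambda_2=-1/T$, so (6) reads
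$$\Lambda\ge\tau-\frac1{2T}+\frac1{3(T+1)}.$$
Neither $x_T$ nor $g_1,\dots,g_T$ depends on $\eta_T$. We may therefore apply Theorem 3.1 with $\eta_T$ doubled to $2/T$, keeping $\gamma=\gamma^\star=D/(G\sqrt{n\tau})$. Every $S_t$ increases, and $\eta_{T-1}^2/S_T+\eta_T$ falls from $5/T$ to $4/T$. Thus
$$\mathbb E[f(x_T)-f(x_\star)]\le\frac{D^2}{\gamma^\star n}+\gamma^\star G^2\Big(\tau-\frac1{2T}\Big)=DG\sqrt{\frac4n\Big(\tau-\frac1{2T}+\frac1{16T^2\tau}\Big)}.$$
Since $\tau\ge1$ and $16T^2\ge3(T+1)$, the last parenthesis is at most $\Lambda$. ∎

**Remark B.1.** The calculation of Schaipp et al. (2025) replaces $L$ by $\Lambda_2$. This is a valid upper bound for $T_0\ge2$, but not for $T_0=1$, where $\Lambda_2<0=L$. At that endpoint the stated bound does not follow from Corollary 3.2 applied to the unmodified schedule. For example, $T=4$ gives $\tau=480/360$ and $\Lambda=469/360$. The last case of the proof shows that the statement is nevertheless true.
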